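\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\s}{{\mathbf s}}
\newcommand{\eq}{{\mathbf s}^*}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Equilibrium selection by logit dynamics\\ under arbitrary schedules is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a potential game, the logit dynamics with small noise selects the maximizer of the potential as long as players update one at a time. A distributed protocol cannot control the order of updates, and Ferraioli and Penna asked when noisy best-response protocols remain convergent and incentive compatible under an adversarial schedule.

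We prove that, for the logit rule, this question has no algorithmic answer. Given the payoff table of a three-player identical-interest game with unique best responses and a unique pure Nash equilibrium, it is undecidable whether the equilibrium is selected, as the noise vanishes, under every fair non-adaptive schedule. Neither the positive nor the negative instances are recursively enumerable. Three players and two simultaneous updates suffice, and for identical-interest games neither number can be lowered. With four players, the question remains undecidable for games in which noiseless best response converges under every fair schedule. Incentive compatibility in the small-noise limit is undecidable for four-player games that are solvable by eliminating never-best responses.
\end{abstract}

\section{Introduction}
A distributed protocol should reach its intended state whatever the order in which the participants act, and it should give them no reason to deviate. Nisan et al.~\cite{NSVZ11} identified games in which repeated best response has both properties. It converges under every fair schedule if the game is \emph{NBR-solvable}, that is, if iterated elimination of never-best responses leaves a single profile. It is incentive compatible under a further condition on the payoffs.

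Ferraioli and Penna~\cite{FP} let the players make mistakes. They showed that a schedule can amplify a very small error probability. For NBR-solvable games they gave an explicit noise level, depending on the game and on the fairness and concurrency of the schedule, below which convergence survives. They also observed that outside this class the outcome can depend on the schedule.

The same issue arises in the theory of equilibrium selection. The standard model of payoff-dependent mistakes is the \emph{logit} rule, which selects the maximizers of a potential when one random player updates at each step~\cite{Blume93}. This can fail when players may update together~\cite{AFN10}, and several sufficient conditions are known for the selection to be independent of the revision process~\cite{AFN15,MS12}. Both lines of work lead to the following question:
\begin{quote}
\emph{Given a finite game, can one tell whether noisy best response selects its equilibrium regardless of the schedule?}
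\end{quote}
There are good reasons to expect that one can. Without noise, convergence under all fair schedules is a question about cycles in a finite graph. With noise, and with the updating players drawn independently at each step, the selected profiles are found by computing minimum spanning trees~\cite{AFN10}.

\paragraph{Our contribution.}
We show that for the logit rule the answer is no. Games are given by explicit payoff tables, and schedules are fixed in advance, so they cannot react to the mistakes.
\begin{itemize}
\item \emph{Convergence.} It is undecidable whether the potential maximizer of a three-player identical-interest game is selected under every fair schedule (Theorem~\ref{th:main} and Corollary~\ref{cor:main}). This holds even if the worst-case long-run probability of the maximizer is promised to tend either to $1$ or to $0$ as the noise vanishes. For each noise level, the schedule that defeats the equilibrium is periodic, selects at most two players at a time, and selects every player in every three steps, as round robin does.

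Without the promise, neither answer is recursively enumerable. Hence every checkable sufficient condition for robustness misses some robust game, and every checkable necessary condition admits a game that is not robust. Even for robust games, no algorithm computes a noise level below which the equilibrium is safe.

\item \emph{Incentive compatibility.} For four-player NBR-solvable games, it is undecidable whether, under every fair schedule, the gain from abandoning the logit rule vanishes with the noise (Theorem~\ref{th:ic}).
\end{itemize}
For four-player games, the convergence question remains undecidable when noiseless best response is known to converge under every fair schedule (Theorem~\ref{th:selfstab}). So one cannot tell whether a correct best-response protocol tolerates a small amount of logit noise. With two players the question is decidable, and in potential games with one update at a time the answer is always positive (Observation~\ref{obs:easy}).

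The proof compares two rare events. Let $\eps$ be the noise level. Two simultaneous mistakes, of total probability about $\eps^{22}$, move our game away from equilibrium and start a finite automaton, whose input is the order of the updates. Further mistakes damage the automaton. Normally they end its run within $O(\eps^{-21})$ steps on average, so the equilibrium prevails. The schedule can repair the damage, but only by spelling out a halting computation of a given machine, of length $\Theta(\log(1/\eps))$. If it does so, a run lasts $\Omega(\eps^{-26})$ steps and the equilibrium is almost never seen.

\paragraph{Related work.}
Selection by vanishing noise was developed by Kandori et al.~\cite{KMR93}, Young~\cite{Young93} and Blume~\cite{Blume93}. Besides~\cite{FP}, the closest work is by Al\'os-Ferrer and Netzer, who characterize the profiles selected under a given random revision process~\cite{AFN10} and give a sufficient condition for a profile to be selected under all of them~\cite{AFN15}. Concurrent logit updates are also studied in~\cite{MS12,AFPPP13,Penna15}, and adversarial schedules for the diffusion of norms in~\cite{IMR08}. In all of our three-player games, the equilibrium is selected in the usual sense whenever the updating sets are i.i.d.\ (Appendix~\ref{apx:iid}). Averaging over the schedule therefore hides the phenomenon.

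Jaggard et al.~\cite{JLSW} prove that noiseless asynchronous convergence is PSPACE-hard to check for succinctly described systems. Uncomputability is known for dynamics with infinite state spaces, such as replicator dynamics~\cite{AFP22,Hirota26} and perturbed cellular automata~\cite{MarSab}. Our state space is the finite set of pure profiles, and we know of no earlier undecidability result for equilibrium selection in this setting.

We borrow from the theory of probabilistic automata. The test in Lemma~\ref{le:test} is a variant of the equality test of Freivalds~\cite{Fre81}, as applied to counter machines by Condon and Lipton~\cite{CL89}; see Rote~\cite{Rote24} for an exposition. Amplifying a ratio of probabilities by repetition is the idea behind the undecidability of the value-1 problem~\cite{GO10}. The gaps obtained there rely on transitions of probability zero, whereas logit players can make every mistake. The phase counters in our game resemble those used to simulate synchronous automata by asynchronous ones~\cite{Nak74}. The new ingredients are the repair mechanism and its realization by three players who share one utility function.

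\section{Definitions}\label{sec:defs}
A game has finitely many players. Player $i$ has a finite strategy set and an integer-valued utility function $u_i$. The game has \emph{identical interests} if all the $u_i$ equal one function $\Phi$, which is then a potential.

\begin{definition}[schedule]
A schedule is a sequence $A_1,A_2,\ldots$ of nonempty sets of players, fixed in advance. It is \emph{fair} if it selects every player infinitely often, and \emph{$R$-fair} if it selects every player in any $R$ consecutive steps. It is \emph{universal} if every finite sequence of sets of size one or two appears in it as a block of consecutive steps.
\end{definition}
A universal schedule is fair and contains each such block infinitely often. One example is the concatenation of all these blocks. Drawing the sets independently and uniformly gives a universal schedule almost surely.

\paragraph{Logit dynamics.}
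Fix $\beta>0$ and write $\eps=e^{-\beta}$ throughout. The \emph{cost} of a strategy, against given strategies of the other players, is the utility that it loses compared to a best response. Let $X_t$ be the profile after $t$ steps. At step $t$ the players in $A_t$ respond to $X_{t-1}$ independently, each choosing a strategy of cost $c$ with probability proportional to $\eps^c$. The other players do not move.

\begin{definition}[stability]
A profile $\eq$ is \emph{stable} under a schedule if
$\lim_{\beta\to\infty}\liminf_{t\to\infty}\Pr(X_t=\eq)=1$
for every initial profile. It is \emph{schedule-proof} if it is stable under every fair schedule. Its \emph{guarantee} is
\[
g(\beta)=\inf\ \liminf_{t\to\infty}\Pr(X_t=\eq),
\]
where the infimum is over all fair schedules and initial profiles.
\end{definition}

\paragraph{Incentive compatibility.}
As in~\cite{NSVZ11,FP}, the \emph{total utility} of player $i$ is $\limsup_{t\to\infty}E[u_i(X_t)]$. Her \emph{gain} is the supremum of the increase in total utility over all response rules, possibly history dependent, that she can use while the others keep the logit rule. The logit dynamics is \emph{asymptotically incentive compatible} if, for every fair schedule and initial profile, all gains tend to $0$ as $\beta\to\infty$.

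\paragraph{Counter machines.}
A counter machine $M$ has a deterministic finite control and $r$ nonnegative counters. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. The input is placed in the first counter, and the others start at zero. These machines effectively simulate Turing machines~\cite{Minsky67}. Hence it is $\Sigma^0_2$-complete to decide whether $M$ halts on only finitely many inputs~\cite{Soare87}. Recall that neither a $\Sigma^0_2$-hard set nor its complement is recursively enumerable.

We encode a computation over a finite alphabet $\Sigma$ as
\begin{equation}\label{eq:code}
z_0B_0\,z_1B_1\cdots z_mB_m,\qquad B_t=\mathtt c_1^{\,n_{t,1}}\cdots\mathtt c_r^{\,n_{t,r}},
\end{equation}
where $z_t$ is the control state and $n_{t,j}$ is the value of counter $j$ at time $t$. A word is \emph{valid} if it encodes a halting computation of $M$ on some input. We put
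\[
v(w)=2^{-16|w|},\qquad \Lambda_M=\{\ln(1/v(w)) : w\text{ is valid}\}.
\]
Thus $\Lambda_M$ is the set of lengths of the valid words, scaled by $16\ln 2$.

\section{Convergence properties}\label{sec:conv}
Our main theorem says that the noise levels at which an equilibrium can be defeated may follow the halting computations of an arbitrary machine.

\begin{theorem}\label{th:main}
From a counter machine $M$ one can compute constants $C,\beta_0$ and a three-player identical-interest game $G_M$ with payoffs in $\{0,\ldots,600\}$, unique best responses and a unique pure Nash equilibrium $\eq$, such that the following holds for all $\beta\ge\beta_0$ and all initial profiles.
\begin{enumerate}
\item[(a)] If $\Lambda_M\cap[\beta,2\beta]\neq\emptyset$, then there is a periodic $3$-fair schedule, selecting at most two players per step, under which $\limsup_t\Pr(X_t=\eq)\le Ce^{-\beta}$.
\item[(b)] If $\Lambda_M\cap(\beta/30,30\beta)=\emptyset$, then $\liminf_t\Pr(X_t=\eq)\ge1-Ce^{-\beta}$ under every fair schedule.
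\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:main}
Consider three-player identical-interest games with unique best responses and a unique pure Nash equilibrium, and let $g$ be the guarantee of this equilibrium.
\begin{enumerate}
\item It is $\Sigma^0_2$-hard to decide whether the equilibrium is schedule-proof. The same holds for deciding whether $g(\beta)\to1$, and for stability under any one fixed universal schedule.
\item These problems remain undecidable under the promise that $g(\beta)$ tends to $0$ or to $1$.
\item No algorithm, given a game with $g(\beta)\to1$, outputs a number $f$ such that $g(\beta)\ge1/2$ for all $\beta\ge f$.
\item Some game has $\liminf_\beta g(\beta)=0$ and $\limsup_\beta g(\beta)=1$.
\end{enumerate}
\end{cor}
\begin{proof}
If $M$ halts on finitely many inputs, then $\Lambda_M$ is finite, and (b) gives $g(\beta)\to1$. Otherwise $\Lambda_M$ is unbounded, and (a) applies to arbitrarily large $\beta$. For such a $\beta$, a long enough prefix of the periodic schedule ends in $\eq$ with probability at most $2C\eps$ from every profile. Call this prefix a \emph{bad block}. A universal schedule contains every bad block infinitely often, so $\eq$ is not stable under it. This proves~1.

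For 2, take a machine $M_0$ without input, and let $M$ run $M_0$ on separate counters while leaving its input untouched. If $M_0$ does not halt, then $\Lambda_M$ is empty and $g(\beta)\to1$. If it halts, then $\Lambda_M$ is an infinite arithmetic progression and $g(\beta)\to0$.

For 3, let $M$ run $M_0$ on input $0$ and loop on all other inputs. Then $g(\beta)\to1$. If $M_0$ halts, then $\Lambda_M=\{b\}$ for some $b$, and (a) with $\beta=b$ forces $b\le\max\{f,\beta_0,\ln 2C\}$. This would bound the running time of $M_0$ computably.

For 4, let $M$ halt exactly on the towers $n=2,2^2,2^{2^2},\ldots$, which it recognizes by repeated halving. The valid word for input $n$ has length between $n$ and a polynomial in $n$. So each of (a) and (b) applies to arbitrarily large $\beta$.
\end{proof}

The rest of this section proves Theorem~\ref{th:main}. We assume throughout that $\beta$ is large. The threshold for $\beta$ and the constants in $O(\cdot)$ depend, computably, only on the sizes of the finite sets constructed from $M$.

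\subsection{An automaton that needs repairs}\label{sec:automaton}
A finite automaton cannot recognize valid words, but it can treat them differently with small probability. The next lemma is proved in Appendix~\ref{apx:test}.

\begin{lemma}\label{le:test}
From $M$ one can construct a finite automaton that tosses a bounded number of fair coins per symbol and at the end of its input $w\in\Sigma^*$, and then raises an \emph{objection} with a probability $u(w)$ satisfying
\[
u(w)=v(w)/128\ \text{ if $w$ is valid},\qquad u(w)\ge v(w)\ \text{ otherwise}.
\]
\end{lemma}

\paragraph{The judge.}
The judge is a randomized finite automaton over $\Gamma=\Sigma\cup\{\#,\$\}$. Each $\#$ ends a \emph{test} of the word $w\in\Sigma^*$ read since the previous $\#$ or $\$$. A test produces three independent events:
\begin{itemize}
\item an \emph{objection}, with probability $u(w)$;
\item a \emph{pardon}, with probability $v(w)$;
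\item a \emph{crash}, with probability $v(w)^{30}$.
\end{itemize}
The last two are obtained by tossing $16$ and $480$ coins per symbol and asking that all be heads. Each $\$$ ends an \emph{epoch} and restarts the judge. The judge orders a \emph{kill} after a crash, and at the end of an epoch with no pardon. It orders a \emph{repair} at the end of an epoch with no objection. We regard the judge as a deterministic automaton that receives, with each symbol, a uniformly random element of a finite set $\Omega$.

\paragraph{The automaton $\mathcal A$.}
This automaton reads the \emph{letters} $0$ and $1$. Its set of states is denoted by $Q$. A state consists of a state of the judge, a \emph{dial} $d\in\mathbb Z_{|\Gamma|}$, a \emph{register} that is empty or holds an element of $\Omega$, and a \emph{damage} $h\in\{0,1,2\}$. We identify $\mathbb Z_{|\Gamma|}$ with $\Gamma$. In the initial state $q_0$, the judge is starting an epoch, the register is empty and $d=h=0$. Transitions have costs. States with $h=2$ are \emph{dead}, and they stay unchanged at cost $0$. From the other states the transitions are as follows.
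\begin{itemize}
\item \emph{Letter $0$.} The dial advances by one. If the register is empty, it may be filled with any element of $\Omega$ at cost $1$. In addition there may be a \emph{hit}, which increases $h$ by one at cost $20$. The two costs add up.
\item \emph{Letter $1$} (cost $0$). If the register is empty, $h$ becomes $2$. Otherwise the judge reads the symbol $d$, using the register as its randomness. If it orders a kill, $h$ becomes $2$. If it orders a repair and no kill, $h$ becomes $0$. Then the dial is reset to $0$ and the register is emptied.
\end{itemize}
For each state and letter, exactly one successor has cost $0$, and all costs are at most $21$. The automaton moves to a successor of cost $c$ with probability proportional to $\eps^c$. So each letter $0$ causes a hit with probability $\eps^{20}/(1+\eps^{20})$. Independently, it fills an empty register with probability at least $\eps/2$, with a uniform value.

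It is convenient to draw all the randomness in advance. To each $0$ we attach independent indicators for a hit and for filling the register. To each $1$ we attach an independent uniform element of $\Omega$, which is the value stored if the register is filled during the preceding run of zeros. We let the judge run on these elements to the end of the input, even if $\mathcal A$ dies. The only exception is the first $1$, which uses the initial content of the register if there is one. The symbols read by the judge depend only on the input and on the initial dial, and its orders are independent of the hits.

\begin{lemma}[long life]\label{le:long}
If $\Lambda_M\cap[\beta,2\beta]\ne\emptyset$, there is a word $W\in\{0,1\}^*$ with $1\le|W|\le\eps^{-6}$ such that, for every $m$, the automaton $\mathcal A$ started at $q_0$ dies on input $W^m$ with probability $O(m\eps^{26})$.
\end{lemma}
\begin{proof}
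Take a valid $w$ with $v=v(w)\in[\eps^2,\eps]$, and let $k=\lceil30\beta/v\rceil$. Consider the sequence of symbols
\[
\big((w\#)^k\,\$\big)^{\lceil1/\eps\rceil}.
\]
Since $|w|=O(\beta)$, its length is $O(\beta^2\eps^{-3})\le\eps^{-4}/2$. We obtain $W$ by writing each symbol $d$ as $0^n1$, where $n\equiv d \pmod{|\Gamma|}$ and $\eps^{-2}\le n<\eps^{-2}+|\Gamma|$. Then $|W|\le\eps^{-6}$. For each copy of $W$ we bound the probability of four events.
\begin{enumerate}
\item The register is empty at some letter $1$. This has probability at most $\eps^{-4}(1-\eps/2)^{\eps^{-2}}$.
\item The judge orders a kill. A test crashes with probability $v^{30}\le\eps^{30}$, and an epoch has no pardon with probability $(1-v)^k\le\eps^{30}$. The total is at most $\eps^{26}$.
\item The judge orders no repair. An epoch has no objection with probability
$(1-v/128)^k\ge e^{-kv/64}\ge\eps^{1/2}$.
So this event has probability at most $(1-\eps^{1/2})^{1/\eps}$.
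\item This copy and the previous one together contain two hits. This has probability at most $(2\eps^{-6}\eps^{20})^2=4\eps^{28}$.
\end{enumerate}
All four bounds are $O(\eps^{26})$. If none of these events occurs in any copy, then any two hits are separated by a whole copy of $W$, and hence by a repair. In that case $\mathcal A$ survives.
\end{proof}

\begin{lemma}[short life]\label{le:short}
Let $T=\lceil\eps^{-20}\rceil$. There is an absolute constant $\kappa\in(0,1)$ such that, if $\Lambda_M\cap(\beta/30,30\beta)=\emptyset$, then from any state and on any input of length $k$ the automaton $\mathcal A$ survives with probability at most
\[
\rho(k)=(1-\kappa\eps)^{\lfloor k/(2T)\rfloor}.
\]
\end{lemma}
\begin{proof}
It suffices to show that, from any state, $\mathcal A$ dies on any input of length $2T$ with probability at least $\kappa\eps$. If the input contains $11$, death is certain. So assume that each half of the input contains at least $\lfloor T/2\rfloor$ zeros.

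Let $I$ be the first half if the judge reads no $\$$ there, and the second half otherwise. Every epoch that ends in $I$ begins after a $\$$ read during this input. Hence the tests in these epochs use fresh, independent randomness.

By hypothesis, a valid word has either $v(w)^{30}\ge\eps$ or $v(w)\le\eps^{30}$. If one of these epochs tests a valid word of the first kind, there is a crash with probability at least $\eps$, and we are done. Otherwise, for each epoch $e$ ending in $I$, let
\[
x_e=\prod_{w}(1-u(w)),\qquad y_e=\prod_w(1-v(w)),
\]
with the products taken over its tests. These are the probabilities of no objection and of no pardon. Invalid words have $u(w)\ge v(w)$, and there are at most $2T$ tests. Therefore
\[
y_e\ge(1-2T\eps^{30})\,x_e\ge x_e/2 .
\]
If $\sum_ex_e\ge1/2$, then a kill is ordered with probability at least $1-\prod_e(1-y_e)\ge1-\exp(-1/4)$. If $\sum_ex_e<1/2$, then with probability at least $1/2$ no repair is ordered in $I$. Independently, $I$ contains two hits with probability at least a positive absolute constant, because it has at least $\lfloor T/2\rfloor$ zeros and each causes a hit with probability at least $\eps^{20}/2$. Two hits with no repair between them kill $\mathcal A$.
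\end{proof}

\subsection{The game}
In an identical-interest game, best responses made one at a time only increase $\Phi$, so they cannot drive an automaton forever. We let single updates climb a few levels of $\Phi$, and use one simultaneous update to fall back.

\paragraph{The strategies.}
The players are $1,2,3$, with indices taken modulo $3$. A strategy is either the blank $\bot$ or a \emph{record} $(q,j,b)$, with \emph{state} $q\in Q$, \emph{phase} $j\in\{0,1,2\}$ and \emph{parity} $b\in\{0,1\}$. The record $(q_0,0,0)$ is the \emph{seed}. We put $\eq=(\bot,\bot,\bot)$.

The \emph{view} of player $i$ is the pair of strategies of the other two. It is \emph{legal} if it consists of two records of the same parity whose phases are different or both $0$. The \emph{source} of a legal view is the record with the higher phase, or the record of player $i+1$ if both phases are $0$. Let the source be $(q,j,b)$. We call $j$ the \emph{level} of the view, and we call the view \emph{live} if $q$ is not dead. A legal view makes the following \emph{offers} to player $i$:
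\begin{itemize}
\item at level $0$, the record $(q,1,b)$, at cost $0$;
\item at level $1$, the record $(q',2,b)$ for each successor $q'$ of $q$ under the letter $a$, at the cost of that transition, where $a=0$ if the source belongs to player $i+1$ and $a=1$ otherwise;
\item at level $2$, the record $(q,0,1-b)$, at cost $0$.
\end{itemize}

\begin{obs}\label{obs:level}
Suppose that in some profile player $k$ plays an offer of her view, which has level $j$, and that the view of a player $i\ne k$ is legal. Then the view of $i$ has level $j+1$. In particular, at most one player in a profile plays an offer of her view.
\end{obs}
\begin{proof}
If $j=2$, then $k$ and the third player have different parities, so the view of $i$ is not legal. If $j\le1$, then $k$ has phase $j+1$ and the third player has phase at most $j$. If two players played offers, each of the two levels would exceed the other.
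\end{proof}

\paragraph{The payoffs.}
The common utility $\Phi$ is given by the following table. It is well defined by Observation~\ref{obs:level}.
\begin{center}
\begin{tabular}{cll}
blanks & condition & $\Phi$\\ \hline
0 & a player has a live view of level $j$ and plays an offer of cost $c$ & $100(j+1)-c$\\
0 & otherwise & $0$\\
1 & the blank player has a live view & $0$\\
1 & otherwise & $400$\\
2 & the remaining strategy is the seed & $589$\\
2 & otherwise & $500$\\
3 & & $600$
\end{tabular}
\end{center}

\begin{lemma}\label{le:costs}
In $G_M$ the strategies have the following costs.
\begin{enumerate}
\item Against a live view, each offer has its stated cost.
\item Against any other view, $\bot$ has cost $0$. Against $(\bot,\bot)$, the seed has cost $11$.
\item In all remaining cases the cost is at least $100$.
\end{enumerate}
Best responses are unique, and $\eq$ is the only pure Nash equilibrium.
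\end{lemma}
\begin{proof}
Against a live view of level $j$, the unique offer of cost $0$ earns $100(j+1)$, and $\bot$ earns $0$. A record that is not an offer earns $0$ unless it results in another player playing an offer. By Observation~\ref{obs:level} that player's view has level $j-1$, so the record earns at most $100j$. Against two records that do not form a live view, $\bot$ earns $400$ and records earn at most $300$. Against exactly one blank, $\bot$ earns at least $500$ and records earn at most $400$. Against two blanks the payoffs are $600$, $589$ and $500$.

In an equilibrium, a player who holds a record must have a live view and play an offer. Then all three hold records, so all three play offers, contradicting Observation~\ref{obs:level}.
\end{proof}

The \emph{ideal rule} is the logit rule restricted to the strategies in items 1 and 2 of Lemma~\ref{le:costs}. Under this rule, a player with a live view of level $1$ performs exactly one random transition of $\mathcal A$. The two rules can be coupled so that they differ with probability $O(\eps^{100})$ per step.

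\subsection{A negative result}
\paragraph{The $3$-fair schedule.}
We keep track of a \emph{leader} $\ell$, initially player $1$. A letter $a$ is spelled by the three steps
\[
\{\ell-1,\ell+1\},\quad\{\ell\},\quad\{\ell'\},
\]
where $\ell'=\ell-1$ if $a=0$ and $\ell'=\ell+1$ if $a=1$. After them, $\ell'$ becomes the leader. One period of the schedule spells $W^3$, with $W$ as in Lemma~\ref{le:long}. Three copies of $W$ bring the leader back to player $1$. Each player is selected in one of the first two steps of every letter, and a player selected in the second step was also selected in the last step of the previous letter, if there is one. Hence the schedule is $3$-fair.

\begin{proof}[Proof (of Theorem~\ref{th:main}(a))]
Start a period at $\eq$ and use the ideal rule. With probability at least $\eps^{22}/4$, both players selected in the first step play the seed. We claim that from then on the players simulate $\mathcal A$ until it dies.

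Indeed, suppose that after the first step of a letter $a$ the two non-leaders hold $(q,0,b)$, with $q$ not dead. The leader then plays $(q,1,b)$. Next, $\ell'$ has a view of level $1$ whose source belongs to $\ell$. She plays $(q',2,b)$, where $q'$ is drawn as the successor of $q$ under $a$. The profile now has phases $0,1,2$. In the first step of the next letter, both selected players have views of level $2$ with source $(q',2,b)$. If $q'$ is not dead, both play $(q',0,1-b)$, which proves the claim.

By Lemma~\ref{le:long}, for some $m=\Theta(\eps^{-26})$ the simulation survives $m$ periods with probability at least $1/2$. These periods have $O(\eps^{-32})$ steps, so passing to the logit rule changes probabilities by $O(\eps^{68})$. Thus, with probability at least $\eps^{22}/9$, none of the first $m$ periods ends in $\eq$.

The profiles at the ends of periods form a Markov chain with positive transition probabilities. It converges to its stationary distribution $\pi$, and $1/\pi(\eq)$ is the mean return time to $\eq$. Therefore
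\[
\pi(\eq)\le\frac{9}{m\eps^{22}}=O(\eps^4).
\]
Finally, if $X_t=\eq$ at an arbitrary time $t$, the profile remains $\eq$ until the end of the period with probability $1-O(\eps^{-6}\eps^{11})\ge1/2$. Hence $\limsup_t\Pr(X_t=\eq)\le2\pi(\eq)$.
\end{proof}

\subsection{A positive result}
An arbitrary schedule need not spell letters as above. We show that it still cannot do better than feed $\mathcal A$ a fixed input at a constant speed. Call a profile \emph{dormant} if it has at least two blanks. Call a sequence of steps \emph{reduced} if no two consecutive steps select the same single player.

\begin{lemma}\label{le:ten}
Consider a reduced sequence of ten steps in which a selected player chooses a record only if it is an offer of her view. If the final profile is not dormant, then every player is selected in these steps.
\end{lemma}
\begin{proof}
Suppose that player $3$ is not selected. Then each of players $1$ and $2$ is selected in any two consecutive steps. At the end one of them holds a record $r_5$, chosen in the last two steps. The view from which it was chosen contains the fixed record of player $3$ and a record $r_4$ of the other player, chosen at most two steps earlier. Continuing backwards, we obtain $r_3$, $r_2$ and $r_1$.

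Each of $r_1,\ldots,r_4$ forms a legal view with the record of player $3$, so they all have the same parity. An offer with the same parity as its view has a higher phase than both records in the view. Hence $r_1,\ldots,r_4$ have four different phases, which is impossible.
\end{proof}

For later use we strengthen the model with a \emph{switch}. Before each step, an adversary who knows the schedule and the past, and who may randomize, sets it \emph{on} or \emph{off}. When it is on, the step is as before. When it is off, each selected player chooses $\bot$ with probability $1-O(\eps^{100})$, or with probability $1$ under the ideal rule.

\begin{lemma}\label{le:survive}
Suppose that $\Lambda_M\cap(\beta/30,30\beta)=\emptyset$. Consider the ideal rule with a switch, from any profile $X_0$, along a reduced sequence of $k\ge30$ steps. The probability that none of $X_0,\ldots,X_k$ is dormant is at most $3\rho(\lfloor k/30\rfloor-1)$.
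\end{lemma}
\begin{proof}
Define an auxiliary process $Y$ with $Y_0=X_0$, which ignores both the switch and death. In $Y$, a selected player with a legal view chooses an offer of cost $c$ with probability proportional to $\eps^c$, and any other selected player chooses $\bot$. The positions of the blanks, the phases and the parities in $Y$ are \emph{deterministic}, since they do not depend on the states in the records.

We couple $X$ and $Y$ so that, until $X$ is dormant, each coordinate of $X$ is either $\bot$ or equal to that of $Y$. This is possible because nobody sees $(\bot,\bot)$ in a profile that is not dormant. So a player chooses a record in $X$ only when the switch is on and her view is live. In that case she has the same view in $Y$, and we let her make the same choice.

If one of $Y_0,\ldots,Y_k$ is dormant, which is a deterministic event, then the probability in question is $0$. Otherwise, by Lemma~\ref{le:ten}, every player is selected in any ten consecutive steps. Fix a player $i$ who holds a record in $Y_k$. Trace it back to its source, then to the source of that record, and so on, until a record of $Y_0$ is reached. This gives a deterministic chain of at least $\lfloor k/10\rfloor$ updates. Their levels follow the cycle $0,1,2$. Those of levels $0$ and $2$ copy the state, and those of level $1$ perform a transition of $\mathcal A$ on a deterministic letter. So the states along the chain are distributed as a run of $\mathcal A$ on a fixed input. At least $\lfloor k/30\rfloor-1$ letters are read before the last update of the chain.

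Suppose that $X$ is never dormant and that $i$ holds a record in $X_k$. Then her view at her last update was live and was the same as in $Y$, so this run has survived up to that update. Lemma~\ref{le:short} and a union bound over $i$ complete the proof.
\end{proof}

Theorem~\ref{th:main}(b) is the case of the next lemma in which the switch is always on.

\begin{lemma}\label{le:switch}
Suppose that $\Lambda_M\cap(\beta/30,30\beta)=\emptyset$. Under the logit rule with a switch, $\limsup_t\Pr(X_t\ne\eq)=O(\eps)$, uniformly over fair schedules, initial profiles and adversaries.
\end{lemma}
\begin{proof}
Discard every step $\{i\}$ that is immediately followed by another step $\{i\}$. A strategy chosen at a discarded step is overwritten before any other player responds to it, and a player's own strategy is not part of her view. So the profiles after the retained steps again follow the logit rule with a switch, now along a reduced schedule. The discarded choices serve only as extra randomness for the adversary.

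Let $K=\lceil\eps^{-22}\rceil$, and consider the profile after a retained step with at least $K$ retained steps before it. Replace the logit rule by the ideal rule in the last $K$ retained steps, which changes probabilities by $O(\eps^{78})$. Under the ideal rule, a profile with exactly two blanks is followed by a dormant profile, because each blank player sees exactly one blank. From $\eq$, a profile that is not dormant requires two simultaneous seeds. So a dormant profile is followed by a non-dormant one with probability at most $3\eps^{22}$.

Let $p_k$ be the bound of Lemma~\ref{le:survive}, with $p_k=1$ for $k<30$. By the formula for $\rho$,
\[
\sum_{k\ge0}p_k=O(\eps^{-21}),\qquad p_K\le \exp(-\Omega(1/\eps)).
\]
If the profile under consideration is not dormant, then either no profile in the window was dormant, or there was a last dormant one. Its probability of not being dormant is therefore at most
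\[
O(\eps^{78})+p_K+3\eps^{22}\sum_{k\ge0}p_k=O(\eps).
\]

Now return to the original schedule. The strategy of player $i$ at time $t$ was chosen at her last update, in response to her view after the preceding retained step. By fairness, the index of that step tends to infinity with $t$. So for large $t$ this view contains a blank with probability $1-O(\eps)$, and in that case she chooses $\bot$ with probability $1-O(\eps^{11})$. A union bound over the three players finishes the proof.
\end{proof}

\section{Incentive compatibility property}\label{sec:ic}
In an NBR-solvable game, the equilibrium survives small noise under any fixed $R$-fair schedule~\cite{FP}. A player who deviates, however, can hold the others in a part of the game that would otherwise be eliminated.

\begin{theorem}\label{th:ic}
For four-player NBR-solvable games, it is $\Sigma^0_2$-hard to decide whether the logit dynamics is asymptotically incentive compatible. Specifically, from $M$ one can compute such a game with the following properties. If $M$ halts on finitely many inputs, then all gains are $O(e^{-\beta})$ as $\beta\to\infty$, uniformly over fair schedules. Otherwise, under every universal schedule, some player gains at least $1-O(e^{-\beta})$ for arbitrarily large $\beta$.
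\end{theorem}

\paragraph{The game.}
We add to $G_M$ a player $0$ with strategies \emph{on} and \emph{off}. Let $\s$ denote the profile of players $1,2,3$. Their utilities are
\begin{equation}\label{eq:switch}
u_i(\text{on},\s)=\Phi(\s),\qquad
u_i(\text{off},\s)=\begin{cases}600&\text{if }s_i=\bot,\\0&\text{otherwise.}\end{cases}
\end{equation}
Whatever response rule player $0$ uses, she acts on the other three as the switch of Lemma~\ref{le:switch}. She receives $2$ if $\s\ne\eq$ and $0$ otherwise, and she pays $1$ for playing on.

\begin{proof}[Proof (of Theorem~\ref{th:ic})]
Playing on is never a best response. Once it is eliminated, no record is a best response. So the game is NBR-solvable, with equilibrium $(\text{off},\eq)$.

Suppose that everybody follows the logit rule. At any given time after her first update, player $0$ is on with probability at most $\eps$. Hence, at any late time, each other player last responded to off, and chose $\bot$, with probability $1-O(\eps)$. The total utility of player $0$ is therefore within $O(\eps)$ of $0$. That of each other player is within $O(\eps)$ of her maximum payoff $600$, so her gain is $O(\eps)$.

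If $M$ halts on finitely many inputs and $\beta$ is large, then by Lemma~\ref{le:switch} every response rule gives player $0$ total utility at most $O(\eps)$. Otherwise, let her always play on, so that the others play $G_M$. For arbitrarily large $\beta$ there is a bad block, as in the proof of Corollary~\ref{cor:main}, and a universal schedule contains it infinitely often. After each occurrence that follows her first update, her expected utility is $1-O(\eps)$.
\end{proof}

\section{Other classes of games}
\subsection{Games that converge without noise}
In $G_M$ a run of $\mathcal A$ can continue forever if there are no mistakes. One might hope that the problem becomes decidable when the noiseless protocol is known to be correct. It does not.

\begin{theorem}\label{th:selfstab}
Consider four-player games with unique best responses in which noiseless best response converges to one and the same equilibrium from every profile and under every fair schedule. It is $\Sigma^0_2$-hard to decide whether this equilibrium is schedule-proof.
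\end{theorem}
\begin{proof}
Keep the utilities~\eqref{eq:switch}. Give player $0$ utility $1$ if she plays on and $\s=\eq$, or off and $\s\ne\eq$, and utility $0$ otherwise.

Without noise, players $1,2,3$ never leave $\eq$. If they never reached it, player $0$ would be off from her first update onwards, and then they would all choose $\bot$. So they reach $\eq$, and the dynamics converges to $(\text{on},\eq)$.

Suppose that $M$ halts on finitely many inputs and $\beta$ is large. By Lemma~\ref{le:switch}, at all late times $\s=\eq$ with probability $1-O(\eps)$. This includes the time just before the last update of player $0$, so she is on with probability $1-O(\eps)$. Thus the equilibrium is schedule-proof.

Otherwise, note that the steps $\{0\},\{1\},\{2\},\{3\},\{0\}$ lead from any profile to $(\text{on},\eq)$ with probability $1-O(\eps)$. For arbitrarily large $\beta$ we can follow them by a bad block, during which player $0$ does not move. After it, $\s=\eq$ has probability $O(\eps)$. So the equilibrium is not stable under a universal schedule.
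\end{proof}

\subsection{Decidable cases}
The following standard arguments show that Corollary~\ref{cor:main} needs both the third player and the simultaneous updates.

\begin{obs}\label{obs:easy}
In an exact potential game, a unique maximizer of the potential is stable under every fair schedule that selects one player at a time. In a two-player game, stability is the same under all fair schedules, and it is decidable.
\end{obs}
\begin{proof}
In a potential game, each single update preserves the distribution proportional to $e^{\beta\Phi}$~\cite{Blume93}. Over any interval in which all players are selected, all transition probabilities are bounded below by a positive number depending only on the game and on $\beta$. So the dynamics converges to that distribution, which concentrates on the maximizer.

With two players, a player's current strategy is a response to an earlier strategy of her opponent. Its distribution is obtained by applying the two logit response matrices alternately, and by fairness the number of factors tends to infinity. It therefore converges to the stationary distribution of their product, whatever the schedule. A profile is stable exactly when both of these distributions concentrate on its coordinates. Their entries are computable rational functions of $\eps$, so this can be decided.
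\end{proof}

\section{Conclusions}
Known conditions for noisy best response to work under every schedule are only sufficient. For the logit rule we have shown that this is unavoidable. There is no effective characterization of convergence, even for three players with identical interests (Corollary~\ref{cor:main}), and none of asymptotic incentive compatibility, even for NBR-solvable games (Theorem~\ref{th:ic}). Exact criteria must therefore be sought for narrower classes of games or of schedules.

Our proof uses two features that leave natural questions open. First, mistakes of different costs have probabilities of different orders. We do not know whether the problem is undecidable for the uniform mistakes of~\cite{KMR93,Young93}. Second, although best responses in our games are unique, certain mistakes have exactly equal costs, and this supplies the fair coins of the judge. We do not know whether the problem is decidable for generic payoffs.

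\appendix
\section{Testing computations of counter machines}\label{apx:test}
\begin{proof}[Proof (of Lemma~\ref{le:test})]
Call a word \emph{well formed} if it has the format~\eqref{eq:code} and satisfies three conditions:
\begin{itemize}
\item $z_0$ is the initial state, and $n_{0,j}=0$ for $j\ge2$;
\item $z_m$ is a halting state, and no earlier $z_t$ is;
\item each $z_{t+1}$ is the state that follows $z_t$, given which of the $n_{t,j}$ are zero.
\end{itemize}
A deterministic finite automaton checks this. On reading $z_{t+1}$ it also knows the changes $\delta_{t,j}$ that $M$ prescribes for the counters. At most one of them is nonzero, and that one is $\pm1$. A well-formed word is valid exactly when all the integers
\[
\Delta_{t,j}=n_{t+1,j}-n_{t,j}-\delta_{t,j}\qquad(0\le t<m,\ 1\le j\le r)
\]
vanish. The automaton always objects to a word that is not well formed, so it remains to describe its behavior on well-formed words.

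On reading a non-halting state $z_t$, it draws independent uniform signs $\xi_{t,j}\in\{-1,1\}$. Put $\xi_{-1,j}=\xi_{m,j}=0$. Only the two latest vectors of signs are stored. Assign to each symbol an exponent $\gamma\in\{-2,\ldots,2\}$: it is $\xi_{t-1,j}-\xi_{t,j}$ for a symbol $\mathtt c_j$ in $B_t$, it is $-\sum_j\xi_{t,j}\delta_{t,j}$ for $z_{t+1}$, and it is $0$ for $z_0$. For each symbol the automaton performs a trial with success probability $2^{-16}\cdot256^\gamma$, using at most $32$ fair coins.

The exponents add up to $\sum_{t,j}\xi_{t,j}\Delta_{t,j}$. Averaging over the signs, all trials succeed with probability
\[
v(w)\prod_{t,j}\frac{256^{\Delta_{t,j}}+256^{-\Delta_{t,j}}}{2}.
\]
Each factor is $1$ if $\Delta_{t,j}=0$ and at least $128$ otherwise. The automaton objects if all these trials succeed and so does a final trial of probability $1/128$.
\end{proof}

\section{Independent random revisions}\label{apx:iid}
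\begin{obs}
Let the sets $A_t$ be drawn independently from a distribution that does not depend on $\beta$ and selects each player with positive probability. For every $M$, the stationary probability of $\eq$ in $G_M$ tends to $1$ as $\beta\to\infty$.
\end{obs}
\begin{proof}
Limits of stationary distributions are stationary for the noiseless chain, in which $\eq$ is absorbing. So it suffices to show that this chain can reach $\eq$ from every profile. In a dormant profile every best response is $\bot$, so it suffices to reach a dormant profile.

If only single players are selected, improving moves lead to the unique pure equilibrium. If some pair can be selected, then by Lemma~\ref{le:ten} selecting it ten times gives a dormant profile. Finally, suppose that all three players can be selected together. One such step turns a profile with a blank into a dormant one. It creates a blank from a profile with different parities or with two equal nonzero phases. The remaining profiles have a common parity and phases $000$, $100$, $200$ or $210$, up to order. From these, one step produces a blank, or the phases $111$ or $122$, or different parities.
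\end{proof}

\end{document}
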